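\documentclass[onecolumn,notitlepage,nofootinbib,amsmath,amssymb,aps]{revtex4-2}

\usepackage{mathpazo}
\usepackage{amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{Generalization of Quantum Hamiltonian Embeddings from a Single Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum Hamiltonian embedding classifies data using a low-energy state of a Hamiltonian built from the training set. Molteni et al.\ proved that this Hamiltonian is close to its population average in operator norm, uniformly over the trainable parameters. Their proof combines a covering-number estimate with the matrix Hoeffding inequality, whose cited proof rests on Lieb's concavity theorem. Here we prove the same theorem, with the same hypotheses and constants, using neither ingredient. We estimate one moment of the deviation at a random parameter value. Counting the terms of a trace bounds this moment from above, and the volume of a small box bounds it from below. The proof takes less than a page and invokes no concentration inequality and no symmetrization. A short variant halves the number of training samples required by the resulting risk bound.
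\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A quantum learning model is useful only if its performance on the training set carries over to new inputs, and generalization bounds quantify how much data this requires~\cite{caro}. In the Hamiltonian embedding model of Molteni et al.~\cite{molteni}, training selects $M$ encoding parameters together with a state of $n$ qubits. The state has exponentially many amplitudes. Nevertheless, a number of samples linear in $n+M$, up to logarithmic factors, is sufficient. This follows from their uniform energy-based generalization bound~\cite[Theorem~2]{molteni}, which opens their section of main results and is the only theorem stated formally in their main text. Their results on gradients, expressivity and classical hardness are independent of it and are not treated here.

The original proof has two stages. At a fixed parameter value, it applies Tropp's matrix Hoeffding inequality~\cite{tropp12} to both ends of the spectrum. It then extends the estimate to all parameters through a net. Most of the difficulty lies inside the cited inequality, which Tropp derives from Lieb's concavity theorem~\cite{lieb} and a symmetrization argument. For an encoding without trainable parameters, Ye et al.~\cite{ye} had earlier obtained a bound of the same kind from the matrix Bernstein inequality.

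In this work, we replace both stages by a direct computation. We expand the trace of the $2p$-th power of the deviation between the training and population Hamiltonians. A term involving more than $p$ different training points has mean zero, and the other terms are few enough to be bounded trivially. To handle all parameters at once, we evaluate this moment at a uniformly random parameter value. A large deviation at one point persists on a small box around it, and so contributes a definite amount to the moment.

Both devices are classical. The count is the moment method for scalar sums~\cite[Section~2.1]{tao}, and Alon and Roichman used a related count of words for random Cayley graphs~\cite{ar}. Bounding a supremum by an integral over a neighborhood of the maximum goes back to work on random trigonometric polynomials~\cite{sz,kahane}. The closest matrix argument we know is that of Xun and Zuckerman~\cite[Lemmas~28 and~29]{xz}, who symmetrize the sum and then count words in which each index occurs an even number of times. Our contribution is to show that the unsymmetrized count and the volume of a box already give the whole theorem of Ref.~\cite{molteni}, including its constants.

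\medskip

The rest of the paper has the following structure.
\begin{itemize}
\item Section~\ref{sec:model} recalls the model and fixes the notation.
\item Section~\ref{sec:results} states the generalization bound and its consequence for the classification risk, and compares the proof with earlier ones.
\item Appendix~\ref{app:proof} contains the complete proofs. Appendix~\ref{app:sharper}, which they do not use, improves the constants.
\end{itemize}

\section{The Hamiltonian embedding model}\label{sec:model}

We use the setting of Ref.~\cite{molteni}. The training set $\T=\{z_\ell\}_{\ell=1}^N$ consists of independent labeled examples $z=(x,y)$, with $y\in\{0,1\}$, drawn from a distribution $\D$. The model acts on a Hilbert space of dimension $D=2^n$ and has $M\ge1$ trainable parameters $\alpha\in\Theta=[-1,1]^M$. An encoding unitary $U(x,\alpha)$ and two label observables $O(0),O(1)$ associate with each example the operator $H_z(\alpha)=U^\dagger(x,\alpha)O(y)U(x,\alpha)$, understood to be measurable in $z$. The training and population Hamiltonians are
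\begin{equation}
H_\T(\alpha)=I-\frac1N\sum_{\ell=1}^N H_{z_\ell}(\alpha),
\qquad
H_\D(\alpha)=I-\E_{z\sim\D}\,H_z(\alpha).
\end{equation}

Given a normalized state $\psi$, the model assigns to an input $x$ a label $y$ that maximizes the score $\langle\psi|H_{(x,y)}(\alpha)|\psi\rangle$. The risk $R(\psi,\alpha)$ is the probability that this label is wrong on a fresh example. Training aims to reduce the empirical energy $\widehat C(\psi,\alpha)=\langle\psi|H_\T(\alpha)|\psi\rangle$.

We write $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_\infty$ for the maximum norm on $\mathbb R^M$. Logarithms are natural.

\section{Generalization of the Hamiltonian embedding model}\label{sec:results}

\subsection{Generalization bounds}

The trained state and parameters both depend on $\T$. We therefore need to control the deviation
\begin{equation}
\Delta(\alpha)=H_\T(\alpha)-H_\D(\alpha)
\end{equation}
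in operator norm and for all $\alpha$ simultaneously.

\begin{restatable}[Uniform generalization bound; Theorem~2 of Molteni et al.]{theorem}{mainthm}\label{thm:main}
Let $L>0$, and suppose that $0\preceq H_z(\alpha)\preceq I$ and $\norm{H_z(\alpha)-H_z(\beta)}\le L\norm{\alpha-\beta}_\infty$ for every $z$ and all $\alpha,\beta\in\Theta$. Fix $\varepsilon\in(0,4L]$ and $\delta\in(0,1)$, and put
\[
\Lambda=\log\frac{2D}{\delta}+M\log\frac{24L}{\varepsilon}.
\]
With probability at least $1-\delta$, the training set satisfies
\[
\sup_{\alpha\in\Theta}\norm{H_\T(\alpha)-H_\D(\alpha)}\le\sqrt{\frac{8\Lambda}{N}}+\frac{\varepsilon}{4}.
\]
\end{restatable}

The proof, given in Appendix~\ref{app:proof}, consists of two bounds on one quantity. For $\beta$ uniform on $\Theta$, any $s>0$ and any integer $p\ge1$,
\begin{equation}\label{eq:overview}
\Pr_\T\Big[\sup_{\alpha}\norm{\Delta(\alpha)}>s+\frac\varepsilon4\Big]
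\left(\frac{\varepsilon}{16L}\right)^{M}s^{2p}
\;\le\;\E_\T\E_\beta\norm{\Delta(\beta)}^{2p}
\;\le\;D\left(\frac{ep}{N}\right)^{p}.
\end{equation}
Taking $p=\lfloor\Lambda\rfloor$ and $s=\sqrt{8\Lambda/N}$ gives the theorem, because $e^2<8$ and $e<3$. As in Ref.~\cite{molteni}, a bound on the risk follows.

\begin{restatable}[Risk bound; Corollary~3 of Molteni et al.]{corollary}{riskcor}\label{cor:risk}
In the setting of Theorem~\ref{thm:main}, let the label observables have the standard normalization $O(0)+O(1)=I$, and let $N\ge128\Lambda/\varepsilon^2$. With probability at least $1-\delta$,
\[
R(\psi,\alpha)\le2\widehat C(\psi,\alpha)+\varepsilon
\]
for all states $\psi$ and all $\alpha\in\Theta$, and in particular for the trained pair.
\end{restatable}

\subsection{Comparison with earlier proofs}

One could make the proof in Ref.~\cite{molteni} more elementary by substituting another known approach to matrix concentration. Table~\ref{tab:compare} lists what each of them requires. The lightest is that of Xun and Zuckerman, which still introduces an independent copy of the sample, a sequence of random signs, and a comparison between the original and the signed sums. Our argument works with the original sum and omits these steps. The extension to all parameters is likewise reduced to the first inequality in Eq.~\eqref{eq:overview}, with no net, covering number or union bound.

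\begin{table}[ht]
\caption{Ingredients used to control a sum of independent bounded matrices.}
\label{tab:compare}
\begin{ruledtabular}
\begin{tabular}{ll}
Approach & Ingredients\\
\colrule
Tropp~\cite{tropp12}, used in~\cite{molteni} & Lieb's theorem, symmetrization, matrix Laplace transform\\
Ahlswede and Winter~\cite{aw} & Golden--Thompson inequality, matrix Laplace transform\\
Mackey et al.~\cite{mackey} & Exchangeable pairs, mean value trace inequality, differential inequality\\
Tropp~\cite{tropp16} & Symmetrization, GM--AM trace inequality, recursion on moments\\
Xun and Zuckerman~\cite{xz} & Symmetrization, count of words\\
This work & Count of words\\
\end{tabular}
\end{ruledtabular}
\end{table}

So little is needed because Theorem~\ref{thm:main} does not use the main strength of the matrix Hoeffding inequality. For summands with $X_\ell^2\preceq A_\ell^2$, that inequality has the variance parameter $\|\sum_\ell A_\ell^2\|$, which can be much smaller than $\sum_\ell\|A_\ell\|^2$. In the present application $A_\ell=I$, and the two coincide. We can therefore afford to bound each product of summands by the product of their norms, after which the order of the factors plays no role.

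\section{Discussion}

We have derived the generalization bound for Hamiltonian embeddings from two facts: a product has mean zero if it contains a centered factor independent of the others, and a Lipschitz function that is large at one point is large nearby. The Hilbert space enters only through the factor $D$ from a trace, which explains the linear dependence on the number of qubits.

The argument also gives slightly more than the original statement. Each term of the expansion involves at most $2\lfloor\Lambda\rfloor$ examples, so Theorem~\ref{thm:main} remains true if the examples are only $2\lfloor\Lambda\rfloor$-wise independent. Under full independence, Appendix~\ref{app:sharper} replaces the constants $8$ and $128$ by $4$ and $64$. These values are not optimal. The more elaborate method of Ref.~\cite{mackey} gives a smaller constant and can also exploit a small matrix variance, which our count ignores.

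\appendix

\section{Proof of the generalization bounds}\label{app:proof}

We begin with the count, which gives the upper bound in Eq.~\eqref{eq:overview}.

\begin{lemma}[Moment bound]\label{lem:moment}
Let $X_1,\dots,X_N$ be independent random Hermitian $D\times D$ matrices with $\E X_\ell=0$ and $\norm{X_\ell}\le1$, and let $S=\sum_\ell X_\ell$. Then $\E\norm{S}^{2p}\le D\,(eNp)^p$ for every integer $p\ge1$.
\end{lemma}

\begin{proof}
If $p>N$, the claim follows from $\norm S\le N$, so let $p\le N$. Since $S$ is Hermitian,
\begin{equation}
\E\norm{S}^{2p}\le\E\Tr S^{2p}
=\sum_{w\in\{1,\dots,N\}^{2p}}\E\Tr\big(X_{w_1}\cdots X_{w_{2p}}\big).
\end{equation}
Each product has norm at most $1$, so each term has modulus at most $D$. If an index $\ell$ occurs exactly once in the word $w$, the trace is linear in $X_\ell$, and averaging over $X_\ell$ first shows that the term is zero. A word with a nonzero term therefore has at most $p$ distinct indices. We obtain every such word by choosing a set of $p$ indices and filling the $2p$ positions from that set. Their number is thus at most
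\begin{equation}
\binom Np\,p^{2p}\le(Np)^p\,\frac{p^p}{p!}\le(eNp)^p,
\end{equation}
where the last step holds because $p^p/p!$ is one term of the series for $e^p$.
\end{proof}

We now recall the theorem and complete its proof.

\mainthm*

\begin{proof}
Put $s=\sqrt{8\Lambda/N}$ and $p=\lfloor\Lambda\rfloor$. Since $\Lambda\ge\log2+\log6$, we have $p\ge1$. Let $B$ be the event that $\norm{\Delta(\alpha)}>s+\varepsilon/4$ for some $\alpha\in\Theta$. We must show that $\Pr[B]\le\delta$. Write
\begin{equation}\label{eq:delta}
\Delta(\alpha)=H_\T(\alpha)-H_\D(\alpha)=\frac1N\sum_{\ell=1}^NX_\ell(\alpha),
\qquad
X_\ell(\alpha)=\E_zH_z(\alpha)-H_{z_\ell}(\alpha).
\end{equation}
For fixed $\alpha$, the $X_\ell(\alpha)$ are independent, have mean zero and satisfy $-I\preceq X_\ell(\alpha)\preceq I$, so Lemma~\ref{lem:moment} applies to them. Moreover, $\Delta$ is $2L$-Lipschitz in $\alpha$.\footnote{Being continuous in $\alpha$ and measurable in $\T$, the bounded function $\norm{\Delta}$ is jointly measurable, and its supremum can be taken over rational $\alpha$. Thus $B$ is measurable and the two expectations below can be exchanged.}

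Let $\beta$ be uniform on $\Theta$ and independent of $\T$. Fix a training set in $B$, and a point $\alpha$ with $\norm{\Delta(\alpha)}>s+\varepsilon/4$. By the Lipschitz bound, $\norm{\Delta(\beta)}>s$ whenever $\norm{\beta-\alpha}_\infty\le\varepsilon/(8L)$. Since $\varepsilon/(8L)\le1/2$, the part of this box inside $\Theta$ has all sides of length at least $\varepsilon/(8L)$. It therefore contains $\beta$ with probability at least $(\varepsilon/(16L))^M$. Averaging over $\T$, and then applying Lemma~\ref{lem:moment} for each fixed $\beta$, we obtain
\begin{equation}\label{eq:sandwich}
\Pr[B]\left(\frac{\varepsilon}{16L}\right)^{M}s^{2p}
\le\E_\T\E_\beta\norm{\Delta(\beta)}^{2p}
=\E_\beta\E_\T\norm{\Delta(\beta)}^{2p}
\le D\left(\frac{ep}{N}\right)^p .
\end{equation}
Finally, $Ns^2=8\Lambda\ge e^2p$, so that $(ep/(Ns^2))^p\le e^{-p}\le e^{1-\Lambda}$. Hence
\[
\Pr[B]\le D\left(\frac{16L}{\varepsilon}\right)^{M}e^{1-\Lambda}
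=\frac e2\left(\frac23\right)^{M}\delta
\le\frac e3\,\delta<\delta.\qedhere
\]
\end{proof}

The step from energy to risk is the one used in Ref.~\cite{molteni}, and we include it for completeness.

\riskcor*

\begin{proof}
The condition on $N$ gives $\sqrt{8\Lambda/N}\le\varepsilon/4$. By Theorem~\ref{thm:main}, with probability at least $1-\delta$ we have $\norm{\Delta(\alpha)}\le\varepsilon/2$ for all $\alpha$. The scores of the two labels are nonnegative and sum to one. The loss $1-\langle\psi|H_z(\alpha)|\psi\rangle$ is therefore nonnegative, and it is at least $1/2$ when $z$ is misclassified. Averaging over $z$ gives
\[
R(\psi,\alpha)\le2\langle\psi|H_\D(\alpha)|\psi\rangle
\le2\widehat C(\psi,\alpha)+2\norm{\Delta(\alpha)}
\le2\widehat C(\psi,\alpha)+\varepsilon.\qedhere
\]
\end{proof}

\section{Sharper constants from the same expansion}\label{app:sharper}

If the power in Lemma~\ref{lem:moment} is replaced by an exponential, the words in which no index occurs exactly once can be summed in closed form. This improves the constants and also covers a model with no trainable parameters.

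\begin{proposition}[Improved constants]\label{prop:sharper}
Under the hypotheses of Theorem~\ref{thm:main}, and for any $M\ge0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:sharper}
\sup_{\alpha\in\Theta}\norm{\Delta(\alpha)}
\le\sqrt{\frac4N\left[\log\frac{2D}{\delta}+M\log\frac{16L}{\varepsilon}\right]}+\frac\varepsilon4 .
\end{equation}
\end{proposition}

\begin{proof}
Let $s$ be the square root in Eq.~\eqref{eq:sharper}, and let $B$ be the event that the bound fails. Since $\norm{\Delta(\alpha)}\le1$, we may assume that $s\le1$. Put $t=s/2$. For fixed $\beta$, let $S=N\Delta(\beta)=\sum_\ell X_\ell(\beta)$ as in Eq.~\eqref{eq:delta}.

Expand $e^{\pm tS}$ into words. The series converges absolutely and uniformly, and a word of length $k$ has coefficient $(\pm t)^k/k!$. There are $k!/(k_1!\cdots k_N!)$ words in which each index $\ell$ occurs $k_\ell$ times, where $k=\sum_\ell k_\ell$. As in Lemma~\ref{lem:moment}, the expected trace of such a word is zero if some $k_\ell$ equals $1$, and has modulus at most $D$ otherwise. Therefore
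\begin{equation}
\E_\T\Tr e^{\pm tS}
\le D\sum_{\substack{k_1,\dots,k_N\ge0\\ \text{all }k_\ell\ne1}}\ \prod_{\ell=1}^N\frac{t^{k_\ell}}{k_\ell!}
=D\,(e^t-t)^N\le D\,e^{Nt^2},
\end{equation}
where we used $e^t-t\le1+(e-2)t^2\le e^{t^2}$ for $0\le t\le1$. Since $e^{t\norm S}\le\Tr e^{tS}+\Tr e^{-tS}$, the box argument leading to Eq.~\eqref{eq:sandwich} now gives
\begin{equation}
\Pr[B]\left(\frac{\varepsilon}{16L}\right)^Me^{Nts}
\le\E_\beta\E_\T\,e^{Nt\norm{\Delta(\beta)}}\le2D\,e^{Nt^2}.
\end{equation}
Thus $\Pr[B]\le2D\,(16L/\varepsilon)^Me^{-Ns^2/4}=\delta$.
\end{proof}

With Proposition~\ref{prop:sharper} in place of Theorem~\ref{thm:main}, the proof of Corollary~\ref{cor:risk} requires only $N\ge64\Lambda/\varepsilon^2$. For $M=0$, letting $\varepsilon\to0$ gives the bound $\sqrt{4\log(2^{n+1}/\delta)/N}$, which is the one Ye et al.~\cite[Theorem~3]{ye} obtained from the matrix Bernstein inequality.

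\end{document}
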